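# Gauss–Seidel Smoothing in the Multigrid Method for Toeplitz Systems: An Exact Criterion and the Role of the Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Galerkin multigrid method with linear interpolation and Gauss–Seidel smoothing for Toeplitz systems whose generating function $f$ is comparable to $|\theta|^\alpha$, $0<\alpha<3$. For the natural ordering of the unknowns, we prove that the V-cycle converges uniformly in the size $n$ if and only if a localized conjugate function of $f$ is bounded by a multiple of $f$. A single jump of $f$ violates this condition. We then give an ordering, independent of $f$, for which an exact sweep costs $O(n\log n)$ operations and the V-cycle converges uniformly under an oscillation condition that allows jumps. Finally, for $\alpha\le2$, we use Ramsey theory to show that no ordering chosen independently of $f$ gives uniform convergence for all continuous $f$ of this class, even for the two-grid method.

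**AMS(MOS) subject classifications.** 65F10, 65N55, 15B05, 05D10.

**Key Words:** Multigrid Method, Toeplitz Matrices, Gauss–Seidel Method, Conjugate Function, Ordering.

## 1 Introduction

For a $2\pi$-periodic integrable function $f$ with Fourier coefficients $a_k$, let $\mathcal T_n[f]=(a_{x-y})_{x,y=1}^n$ be the Toeplitz matrix generated by $f$. We are concerned with systems $Au=b$, where $A=\mathcal T_n[f]$ and

$$c_1|\theta|^\alpha\le f(\theta)\le c_2|\theta|^\alpha\quad(|\theta|\le\pi),\qquad c_1>0,\quad 0<\alpha<3. \tag{1}$$

These matrices are positive definite, ill-conditioned and in general dense.

Multigrid methods for Toeplitz systems go back to Fiorentino and Serra [2]. Sun, Chan and Chang [1] proved uniform convergence of the two-grid method with Richardson smoothing when $f$ is even, bounded and at least $\gamma(1-\cos\theta)$ for some $\gamma>0$. Damped Jacobi smoothing is treated in [3]. Later work established V-cycle optimality in matrix algebras with polynomial generating functions [4], and level-independent two-grid bounds for a fractional diffusion problem [5].

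The Richardson and Jacobi smoothers need a parameter, and [1, §5] shows that choosing it on the coarse grids can be a real difficulty. The Gauss–Seidel smoother needs none. It was set aside in [1] because it was not clear that a sweep could be done in $O(n\log n)$ operations. For the natural ordering, this doubt is removed by fast inversion of triangular Toeplitz matrices [9], a device used inside a smoother in [10].

The harder question is whether Gauss–Seidel smooths at all. The classical estimates [6] involve sums of absolute values of matrix entries, which need not be bounded here. Oswald [7] showed that Gauss–Seidel, used alone, can lose a logarithmic factor on well-conditioned matrices. Oswald and Zhou [8] showed that this loss is avoided by a permutation that depends on the matrix. These results do not tell us when coarse grids compensate for the loss, or whether a good ordering can be fixed in advance and swept quickly.

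We prove three main results.

* Under (1), the V-cycle in the natural ordering converges uniformly if and only if, for some constant $C$,
$$\left|\,\mathrm{p.v.}\!\int_{|s|<|\theta|/2}\frac{f(\theta-s)}{s}\,ds\right|\le Cf(\theta)\quad\text{for almost all }|\theta|\le\pi \tag{2}$$
(Theorem 2). For the discontinuous test function of [1], the convergence factor is $1-\Theta(\log^{-2}n)$ (Theorem 3).
* There is an explicit ordering with an exact $O(n\log n)$ sweep for which the V-cycle converges uniformly under (1) and an oscillation condition. The condition holds whenever $f/|\theta|^\alpha$ has bounded variation or is piecewise Hölder continuous (Theorem 4).
* For $0<\alpha\le2$ and any prescribed orderings, there is a continuous even $f$ satisfying (1) for which even the two-grid method is not uniformly convergent (Theorem 5). Thus the theorem of [1] has no Gauss–Seidel analogue in any ordering fixed in advance.

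The method is described in §2, and §3 gives estimates valid for every ordering. The natural ordering is analyzed in §4 and the new ordering in §5. The impossibility theorem is proved in §6, and §7 contains concluding remarks.

## 2 The Multigrid Method with Gauss–Seidel Smoothing

Let $\ell=\lfloor\log_2(n+1)\rfloor$ and $n_j=\lfloor(n+1)/2^j\rfloor-1$. The levels are $j=0,\dots,\ell-1$. Note that $n_0=n$, $n_{\ell-1}\le2$ and $n_\ell=0$. The interpolation $P_j$ is the $n_j$-by-$n_{j+1}$ matrix whose $k$th column has the entries

$$2^{(\alpha-1)/2}\left(\tfrac12,\ 1,\ \tfrac12\right)$$

in rows $2k-1,2k,2k+1$ and zeros elsewhere. The scalar factor simplifies the analysis and does not affect the iterates. We put

$$Q_0=I,\qquad Q_j=P_0\cdots P_{j-1},\qquad A_j=Q_j^*AQ_j .$$

For $n=2^\ell-1$ this is the hierarchy of [1]. For other $n$ we keep only complete stencils, so that every $A_j$ is still Toeplitz. Let $\tau_j$ be its diagonal entry.

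Given an ordering $\prec$ of the indices, the *strictly lower part* of a matrix keeps the entries $(x,y)$ with $y\prec x$. Choose an ordering on each level, and let $M_j$ be $\tau_jI$ plus the strictly lower part of $A_j$. Then

$$M_j+M_j^*=A_j+\tau_jI,\qquad\text{so}\qquad \|M_j^{-1}\|\le2/\tau_j. \tag{3}$$

Here $\|\cdot\|$ is the Euclidean norm, and we write $\|e\|_A^2=\langle Ae,e\rangle$.

A *sweep* on level $j$ replaces the error $e\in\mathbb C^n$ by $e-Q_jc$, where $Mc=Q_j^*Ae$. We take $M=M_j$ for a forward sweep and $M=M_j^*$ for a backward sweep. By (3),

$$\|e\|_A^2-\|e-Q_jc\|_A^2=\tau_j\|c\|^2. \tag{4}$$

A V-cycle performs sweeps on the levels $0,1,\dots,\ell-1$ and then on the way back. We allow any pattern of pre-smoothing and post-smoothing, in either direction, provided that each level receives at least one and at most $\nu$ sweeps, where $\nu$ is fixed. In the two-grid method, the sweeps on levels $j\ge1$ are replaced by an exact solve on level 1. The iteration matrix is denoted by $G_n$. Convergence is *uniform* if $\sup_n\|G_n\|_A<1$.

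The matrix $A_{j+1}$ is obtained from $A_j$ in $O(n_j)$ operations, and residuals are computed by FFT. Hence the usual recursive implementation of the V-cycle costs $O(n\log n)$ operations if a sweep on level $j$ costs $O(n_j\log(n_j+1))$. This holds for the natural ordering, since $M_j$ is then triangular Toeplitz [9].

## 3 Convergence Analysis

We assume (1) in §§3–5. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $f$ and $\nu$, but not on $n$ or the levels.

Vectors are extended by zero to $\mathbb Z$, and $\hat v(\theta)=\sum_xv_xe^{ix\theta}$. Thus $\langle\mathcal T_n[g]u,v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g\,\hat u\,\overline{\hat v}$. Put

$$W_j(t)=\left(\frac{\sin(t/2)}{2^j\sin(2^{-j-1}t)}\right)^4 .$$

Up to the factor $2^{(\alpha-1)j/2}$, the map $Q_j$ is piecewise linear interpolation with knots $2^j\mathbb Z$. Therefore $\widehat{Q_jy}(\theta)=2^{(\alpha+1)j/2}W_j(2^j\theta)^{1/2}\hat y(2^j\theta)$. A change of variable gives, for integrable $g$,

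$$Q_j^*\mathcal T_n[g]Q_j=\mathcal T_{n_j}[g_j],\qquad g_j(\theta)=2^{\alpha j}\sum_{t}W_j(t)\,g(2^{-j}t), \tag{5}$$

where $t$ runs over the points of $\theta+2\pi\mathbb Z$ in $(-2^j\pi,2^j\pi]$.

The quotient in the definition of $W_j$ is an average of exponentials with frequencies in $[-\frac12,\frac12]$. Its denominator has derivative at most $\frac12$ in modulus, and has modulus comparable to $|t|$ for $|t|\le2^j\pi+1$. On this range we therefore have

$$W_j(t)\lesssim t^{-4}\sin^4(t/2),\qquad W_j(t)+|W_j'(t)|\lesssim(1+|t|)^{-4}. \tag{6}$$

Also $W_j(t)\ge(2/\pi)^4$ for $|t|\le\pi$.

Lemma 1 and Theorem 1 below follow the standard theory of subspace corrections; see Xu [11]. We include the proofs because $f$ is only measurable.

**Lemma 1**

*(a) We have $\|Q_jy\|\asymp2^{\alpha j/2}\|y\|$, $f_j\lesssim1$ and $\tau_j\asymp1$.*

*(b) There is $\delta>0$ such that, if $|g(\theta)|\le|\theta|^\alpha+2^{-\alpha K}$ on $[-\pi,\pi]$, then*
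$$\|Q_i^*\mathcal T_n[g]Q_j\|\lesssim2^{-\delta|i-j|}\qquad(i,j\le K),$$
*with a constant independent of $g$ and $K$. In particular, $\|Q_i^*AQ_j\|\lesssim2^{-\delta|i-j|}$ for all $i,j$.*

*(c) Every $v\in\mathbb C^n$ can be written as $v=\sum_jQ_jv_j$ with $\sum_j\|v_j\|^2\lesssim\|v\|_A^2$.*

**Proof:** A sequence $w$ that is linear on $[0,2^j]$ satisfies

$$\sum_{x=0}^{2^j}|w_x|^2\asymp2^j\left(|w_0|^2+|w_{2^j}|^2\right). \tag{7}$$

This gives the first claim of (a). The other two follow from (1), (5) and the bounds on $W_j$.

For fixed $0\le\beta<3$, (5) and (6) give $\int|\theta|^\beta|\widehat{Q_jy}|^2\lesssim2^{(\alpha-\beta)j}\|y\|^2$. Let $\delta=\min(\alpha,3-\alpha)/4$ and $i\le j\le K$. The Cauchy–Schwarz inequality, with $\beta=\alpha-2\delta$ on level $i$ and $\beta=\alpha+2\delta$ on level $j$, yields

$$\int|\theta|^\alpha|\widehat{Q_iu}|\,|\widehat{Q_jy}|\lesssim2^{-\delta(j-i)}\|u\|\,\|y\|.$$

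By (a), $2^{-\alpha K}\|Q_iu\|\,\|Q_jy\|\lesssim2^{-\alpha(j-i)/2}\|u\|\,\|y\|$. This proves (b).

For (c), let $0\le j\le\ell$ and $\omega_j^2=\int\min(1,2^j|\theta|)^4|\hat v|^2$. Choose the $2\pi$-periodic function $\psi$ so that $\hat w(\theta)=W_j(2^j\theta)^{1/2}\psi(2^j\theta)$ agrees with $\hat v$ for $|\theta|<2^{-j}\pi$. Then $w$ is piecewise linear on $\mathbb Z$ with knots $2^j\mathbb Z$. The first bound in (6) gives $\|v-w\|\lesssim\omega_j$.

Let $p_k=w_{2^jk}$. Since $v$ vanishes outside $[1,n]$, (7) gives

$$2^j\sum_{k\le0\text{ or }k\ge n_j+2}|p_k|^2\lesssim\omega_j^2 .$$

The second difference of $v$ with step $2^j$ has norm $O(\omega_j)$, and hence so does that of $w$. Applying (7) to the latter, we get $2^j|p_{n_j+1}-2p_{n_j+2}+p_{n_j+3}|^2\lesssim\omega_j^2$. Thus $2^j|p_{n_j+1}|^2\lesssim\omega_j^2$ too.

Replacing $p_k$ by zero for $k\notin[1,n_j]$ therefore gives a vector $u_j$ in the range of $Q_j$ with $\|v-u_j\|\lesssim\omega_j$. We have $u_\ell=0$, and we may take $u_0=v$. Define $v_j$ by $Q_jv_j=u_j-u_{j+1}$. Then

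$$\sum_j\|v_j\|^2\lesssim\sum_j2^{-\alpha j}\omega_j^2\lesssim\int|\theta|^\alpha|\hat v|^2\lesssim\|v\|_A^2.\qquad\square$$

Number the sweeps of a V-cycle by $s$. Let sweep $s$ act on level $j(s)$, with matrix $M^{(s)}$ and correction $c_s$, and let $e$ be the initial error. By (4) and the definition of a sweep,

$$\|e\|_A^2-\|G_ne\|_A^2\asymp\sum_s\|c_s\|^2, \tag{8}$$

$$Q_{j(s)}^*Ae=M^{(s)}c_s+r_s,\qquad r_s=\sum_{s'<s}Q_{j(s)}^*AQ_{j(s')}c_{s'}. \tag{9}$$

Lemma 1(b) implies

$$\sum_s\|r_s\|^2\lesssim\sum_s\|c_s\|^2,\qquad\sum_j\|Q_j^*Ae\|^2\lesssim\|e\|_A^2 . \tag{10}$$

The second inequality holds because the block matrix $(Q_i^*AQ_j)$ has bounded norm.

**Theorem 1** *Under (1), for any orderings, the V-cycle satisfies*
$$1-\|G_n\|_A^2\gtrsim\Big(\max_j\|M_j\|\Big)^{-2}.$$

**Proof:** Decompose $e$ by Lemma 1(c). From $\|e\|_A^2=\sum_j\langle Q_j^*Ae,v_j\rangle$ we obtain $\|e\|_A^2\lesssim\sum_j\|Q_j^*Ae\|^2$. Every level is swept, and $\|M_j\|\ge\tau_j\gtrsim1$. So (9) and (10) bound the last sum by a multiple of $\max_j\|M_j\|^2\sum_s\|c_s\|^2$. Now use (8). $\square$

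Theorem 1 is only a sufficient condition, since a component that is smoothed badly on one level might be removed on another. The next lemma describes a situation in which this cannot happen. It does not require (1).

**Lemma 2** *Let $f$ be bounded and $A=\mathcal T_n[f]$ positive definite. Suppose that $z\neq0$, $P_0^*z=0$, and that $M_0^{-1}z$ and $(M_0^*)^{-1}z$ have norm at most $\epsilon\|z\|$. Then the two-grid method and the V-cycle satisfy $1-\|G_n\|_A^2\le C\epsilon^2$, where $C$ depends only on $\nu$ and $\|f\|_\infty$.*

**Proof:** Let $e=A^{-1}z$, scaled so that $\|e\|_A=1$. Then $\|z\|^2\le\|f\|_\infty$. The matrix $G_n$ is a product of at most $\nu+1$ factors $S$ with $\|S\|_A\le1$, namely the sweeps on level 0 and the whole coarse grid correction. The form $\Delta_S(u)=\|u\|_A^2-\|Su\|_A^2$ lies between $0$ and $\|u\|_A^2$.

The coarse grid correction fixes $e$. By the hypothesis and (4), each sweep has $\|Se-e\|_A\lesssim\epsilon$ and $\Delta_S(e)\lesssim\epsilon^2$. Hence the error $e'$ entering any factor satisfies $\|e'-e\|_A\lesssim\epsilon$, and

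$$\Delta_S(e')\le2\Delta_S(e)+2\|e'-e\|_A^2\lesssim\epsilon^2.$$

Summing over the factors proves the lemma. $\square$

## 4 The Natural Ordering

Let $\tilde f\sim\sum_k-i\,\mathrm{sgn}(k)a_ke^{ik\theta}$ be the conjugate function of $f$. Almost everywhere, it equals the principal value of $\frac1{2\pi}\int_{-\pi}^\pi f(\theta-s)\cot(s/2)\,ds$; see [12]. In the natural ordering,

$$M_j=\tfrac12\,\mathcal T_{n_j}\big[\tau_j+f_j+i\widetilde{f_j}\,\big]. \tag{11}$$

Conjugation does not commute with the coarsening (5). We show that, up to uniformly bounded errors, the functions $\widetilde{f_j}$ are nevertheless the coarsenings of the single function

$$h(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_{|s|<|\theta|/2}\frac{f(\theta-s)}s\,ds,\qquad|\theta|\le\pi .$$

**Lemma 3** *We have $h\in L^2$ and $\|\widetilde{f_j}-h_j\|_\infty\lesssim1$, where $h_j$ is given by (5). Consequently, with $H=\mathcal T_n[h]$ and $H_j=Q_j^*HQ_j$,*
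$$\|M_j-\tfrac i2H_j\|\lesssim1. \tag{12}$$

**Proof:** Let $\phi(t)=2^{\alpha j}f(2^{-j}t)$. Then $\phi(t)\lesssim|t|^\alpha$ on $\mathbb R$, and $W_j\phi$ has period $2^{j+1}\pi$. Since $f_j\lesssim1$, formula (5) gives, almost everywhere,

$$\widetilde{f_j}(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_{|s|<1}\frac{f_j(\theta-s)}s\,ds+O(1)=\frac1\pi\sum_t\mathrm{p.v.}\!\int_{|s|<1}\frac{W_j(t-s)\phi(t-s)}s\,ds+O(1).$$

We make two changes in each term. First we replace $W_j(t-s)$ by $W_j(t)$. By (6), the error is $O((1+|t|)^{\alpha-4})$.

Next we replace the range $|s|<1$ by $|s|<|t|/2$. If $|t|\ge2$, the error is $O(|t|^{\alpha-4}\log|t|)$. If $|t|<2$, then $\phi(t-s)\lesssim|s|^\alpha$ for $|t|/2<|s|<1$, so the error is $O(1)$.

Because $\alpha<3$, the sum of these errors over $t$ is bounded. The sum that remains is $h_j(\theta)$. The case $j=0$ shows that $h\in L^2$, and (12) follows from (5) and (11). $\square$

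**Theorem 2** *Let $f$ satisfy (1), and let $G_n$ be the V-cycle with the natural ordering on all levels. If (2) holds, then $\sup_n\|G_n\|_A<1$. If (2) fails for every $C$, then $\|G_n\|_A\to1$ as $n\to\infty$.*

**Proof:** Condition (2) says that $|h|\lesssim f$. If it holds, then $|h_j|\lesssim f_j\lesssim1$ by (5). So $\|M_j\|\lesssim1$ by (12), and Theorem 1 applies.

Conversely, suppose that $\|G_n\|_A\le\rho<1$ for infinitely many $n$. We consider only these $n$, and we let constants depend on $\rho$. We shall use the fact that a real $g\in L^1$ is nonnegative almost everywhere if $\mathcal T_n[g]$ is positive semidefinite for infinitely many $n$. Indeed, its Fejér means are then nonnegative.

*Step 1: a decomposition.* Given $v\in\mathbb C^n$, run the cycle on $e=(I-G_n)^{-1}v$. Then $\|e\|_A\lesssim\|v\|_A$ and $v=\sum_sQ_{j(s)}c_s$. By (8)–(10),

$$\sum_s\left(\|c_s\|^2+\|M^{(s)}c_s\|^2\right)\lesssim\|v\|_A^2.$$

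Let $y_j$ be the sum of the corrections on level $j$. Since $H_j$ is Hermitian, (12) controls both forward and backward sweeps, and we obtain

$$v=\sum_jQ_jy_j,\qquad\sum_j\left(\|y_j\|^2+\|H_jy_j\|^2\right)\lesssim\|v\|_A^2. \tag{13}$$

*Step 2: the coarse part.* Fix $K\ge0$, take $n$ so large that $\ell>K$, and put

$$N^2=\|v\|_A^2+2^{-\alpha K}\|v\|^2.$$

No constant below depends on $K$. Define $z_j$ by $Q_jz_j=\sum_{k\ge j}Q_ky_k=v-\sum_{k<j}Q_ky_k$. By Lemma 1(a),

$$\|z_j\|\lesssim2^{-\alpha j/2}\|v\|+\sum_{k<j}2^{-\alpha(j-k)/2}\|y_k\|,\qquad\text{so}\qquad\sum_{j\ge K}\|z_j\|^2\lesssim N^2 .$$

Since $P_jz_{j+1}=z_j-y_j$, we have

$$\langle H_jz_j,z_j\rangle-\langle H_{j+1}z_{j+1},z_{j+1}\rangle=2\,\mathrm{Re}\langle H_jy_j,z_j\rangle-\langle H_jy_j,y_j\rangle,$$

where the term with index $\ell$ is zero. Summing over $j\ge K$ and using (13), we get

$$|\langle H_Kz_K,z_K\rangle|\lesssim N^2. \tag{14}$$

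For $K=0$ this reads $|\langle\mathcal T_n[h]v,v\rangle|\lesssim\|v\|^2$. Hence $h$ is bounded. It follows that, for each $K$, the number

$$\Gamma_K=\operatorname*{ess\,sup}_{|\theta|\le\pi}\frac{|h(\theta)|}{|\theta|^\alpha+2^{-\alpha K}}$$

is finite.

*Step 3: a bound independent of $K$.* Write $v=\sum_{j\le K}Q_jx_j$, where $x_j=y_j$ for $j<K$ and $x_K=z_K$. Then $\sum_j\|x_j\|^2\lesssim N^2$. Expand $\langle Hv,v\rangle$ accordingly. The term with both indices equal to $K$ is bounded by (14). By symmetry, it remains to consider $i\le j$ with $i<K$. For these terms we have two estimates:

$$|\langle HQ_ix_i,Q_jx_j\rangle|=|\langle H_iy_i,P_i\cdots P_{j-1}x_j\rangle|\lesssim2^{\alpha(j-i)/2}\|H_iy_i\|\,\|x_j\|,$$

$$|\langle HQ_ix_i,Q_jx_j\rangle|\lesssim\Gamma_K2^{-\delta(j-i)}\|x_i\|\,\|x_j\|.$$

They follow from parts (a) and (b) of Lemma 1, respectively. Use the first when $j-i\le R$ and the second when $j-i>R$. With (13) and (1), this gives

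$$|\langle\mathcal T_n[h]v,v\rangle|\le C\left(2^{\alpha R/2}+2^{-\delta R}\Gamma_K\right)\big\langle\mathcal T_n\big[|\theta|^\alpha+2^{-\alpha K}\big]v,v\big\rangle,$$

where $C$ is independent of $v$, $n$, $K$ and $R$. As $n$ can be arbitrarily large, we conclude that

$$\Gamma_K\le C\left(2^{\alpha R/2}+2^{-\delta R}\Gamma_K\right).$$

Choose $R$ with $C2^{-\delta R}\le\frac12$. Since $\Gamma_K$ is finite, $\Gamma_K\le2C\,2^{\alpha R/2}$. Letting $K\to\infty$, we find $|h|\lesssim|\theta|^\alpha\lesssim f$, which is (2). $\square$

Condition (2) holds if $f/|\theta|^\alpha$ is Dini continuous as a periodic function. Indeed, if $\omega$ is its modulus of continuity, then

$$|f(\theta-s)-f(\theta+s)|\lesssim|\theta|^\alpha\omega(2s)+|\theta|^{\alpha-1}s\qquad(0<s<|\theta|/2).$$

On the other hand, (2) fails if $f$ has a jump. The Fejér means of the conjugate series are unbounded at a jump by Lukács's theorem [12, Ch. II, §8], so $\tilde f$ and $h$ are then not essentially bounded.

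Four test functions are used in [1]. Three of them, $6-4\cos\theta-2\cos2\theta$, $|\theta|$ and $\theta^2$, satisfy (2). The fourth is $J(\theta)$, which equals $\theta^2$ for $|\theta|\le\pi/2$ and $1$ on the rest of $[-\pi,\pi]$. It turns out to be a worst case.

**Theorem 3** *Under (1), the V-cycle in the natural ordering satisfies $1-\|G_n\|_A\gtrsim\log^{-2}(n+1)$. For $f=J$, we have $1-\|G_n\|_A\asymp\log^{-2}(n+1)$.*

**Proof:** Let $L$ be the strictly lower part of $\mathcal T_m[g]$ in the natural ordering. It is generated by the convolution of $g$ with $\sum_{0<k<m}e^{ik\theta}$. The usual bound for the Dirichlet kernel gives

$$\|L\|\lesssim\|g\|_\infty\log(m+1). \tag{15}$$

The first claim now follows from Theorem 1.

Let $f=J$ and $p=\frac12(\tau_0+J+i\tilde J)$. This function extends analytically to the unit disc with real part at least $\tau_0/2$. Hence $M_0^{-1}=\mathcal T_n[1/p]$, and both $\|M_0^{-1}z\|^2$ and $\|(M_0^*)^{-1}z\|^2$ are at most $\frac1{2\pi}\int|\hat z/p|^2$.

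The function $J$ is a Lipschitz function plus two sawtooth functions with jumps at $\pm\pi/2$. The conjugate of a sawtooth has a logarithmic singularity at the jump. Thus, for large $n$, we have $|p|\gtrsim\log n$ wherever $|\cos\theta|\le n^{-1/2}$. With $\mathbf e_x$ the unit vectors, take

$$z=\sum_{k=1}^{\lfloor(n-3)/2\rfloor}(-1)^k\left(\mathbf e_{2k+1}-\tfrac12\mathbf e_{2k}-\tfrac12\mathbf e_{2k+2}\right).$$

Each summand is annihilated by $P_0^*$. Also $\|z\|^2\asymp n$ and $|\hat z(\theta)|\le2/|\cos\theta|$. Splitting the integral at $|\cos\theta|=n^{-1/2}$, we get

$$\int|\hat z/p|^2\lesssim n\log^{-2}n+n^{1/2}\lesssim\|z\|^2\log^{-2}n .$$

Lemma 2 completes the proof. $\square$

## 5 An Ordering for Generating Functions with Jumps

Let $m$ be the number of unknowns on a level, and put

$$r=\lceil\log_2(m+1)\rceil,\qquad b=\lfloor\sqrt r\rfloor.$$

The *digit ordering* of $\{1,\dots,m\}$ is defined as follows. If $x\not\equiv y\pmod{2^b}$, find the least significant binary digit in which $x$ and $y$ differ. The index having a $0$ there comes first. If $x\equiv y\pmod{2^b}$, the smaller index comes first. In other words, the red-black splitting is applied recursively to depth $b$.

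Let $\operatorname{osc}(f;\theta,\eta)$ be the oscillation of $f$ on $(\theta-\eta,\theta+\eta)$. We assume that

$$\int_{-t}^t\operatorname{osc}(f;\theta,\eta)\,d\theta\le\frac{C\,t^{1+\alpha}}{\log^2(t/\eta)}\qquad(0<2\eta\le t\le\pi). \tag{16}$$

If $f/|\theta|^\alpha$ has bounded variation, or is Hölder continuous on each of finitely many intervals covering $[-\pi,\pi]$, then the left side is $O(t^{1+\alpha}(\eta/t)^\kappa)$ for some $\kappa>0$. So (16) holds in these cases, and in particular for $J$.

**Theorem 4** *For any positive definite Toeplitz matrix of order $m$, an exact forward or backward sweep in the digit ordering costs $O(m\log(m+1))$ operations. If $f$ satisfies (1) and (16), then the V-cycle with the digit ordering on all levels converges uniformly.*

**Proof:** We begin with the cost of a forward sweep. The backward case is symmetric.

Let $q=2^b$ and $N=2^r/q$. Extend the index range to $0,\dots,2^r-1$, holding the added unknowns at zero and taking the added diagonals to be zero. Group the indices by their residue $s$ modulo $q$. The block coupling residue $s'$ to residue $s$ is a Toeplitz matrix $B_{s-s'}$ of order $N$. Embed these $2q-1$ matrices in circulants of order $2N$, and compute their eigenvalues $\lambda_{s-s'}(k)$ by FFT.

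The part $c_s$ of the correction solves a triangular Toeplitz system of order at most $N$. Its right side is the residual minus $\sum_{s'\prec s}B_{s-s'}c_{s'}$. We accumulate the latter sum in the Fourier domain, as

$$Y_s(k)=\sum_{s'\prec s}\lambda_{s-s'}(k)\,C_{s'}(k),\qquad0\le k<2N,$$

where $C_{s'}$ is the transform of $c_{s'}$ padded with zeros. Once $Y_s$ is complete, an inverse FFT, a triangular Toeplitz solve and an FFT produce $c_s$ and $C_s$. For all $s$ together, these steps cost $O(mr)$.

The sums $Y_s$ are built recursively. To process a class of residues modulo $2^v$, $v<b$, split it into its two classes modulo $2^{v+1}$. Process the first, add its contribution to $Y_s$ for all $s$ in the second, and then process the second. Both classes are arithmetic progressions with the same step. So for each $k$ the update is a Toeplitz product of order $q/2^{v+1}$. All updates at one depth cost $O(Nq\log q)=O(mb)$. The total cost is $O(mr+mb^2)=O(mr)$.

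We turn to convergence. Put

$$\mathcal R_vg(\theta)=2^{-v}\sum_{k=0}^{2^v-1}g(\theta+2\pi k2^{-v}).$$

This operator keeps the Fourier coefficients whose index is divisible by $2^v$. The link between residue classes and Riemann sums is familiar from the paving of Laurent operators [13].

The lowest digit in which $x$ and $y$ differ is digit $v$ exactly when $x-y$ is an odd multiple of $2^v$. Let $\Pi_v$ be the coordinate projection onto the indices whose digit $v$ is $1$. Then

$$M_j=\tau_jI+\sum_{v<b}\Pi_v\,\mathcal T_{n_j}[\mathcal R_vf_j-\mathcal R_{v+1}f_j]+L,$$

where $L$ is the strictly lower part of $\mathcal T_{n_j}[\mathcal R_bf_j-\tau_j]$ in the natural ordering. With $\epsilon_v=\|\mathcal R_vf_j-\tau_j\|_\infty$, (15) gives

$$\|M_j\|\lesssim1+\sum_{v\le b}\epsilon_v+r\epsilon_b .$$

Since $r<(b+1)^2$, Theorem 1 finishes the proof once we show that $\epsilon_v\lesssim(1+v)^{-2}$ uniformly in $j$.

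This is clear for $v<3$. For $v\ge3$, let $\eta=2\pi2^{-v}<1$, and let $\phi$ be as in the proof of Lemma 3. Comparing the Riemann sum with the integral, and using (5) and (6), we get

$$\epsilon_v\lesssim\int_{-\pi}^\pi\operatorname{osc}(f_j;\theta,\eta)\,d\theta\le\int_{|t|\le2^j\pi}\operatorname{osc}(W_j\phi;t,\eta)\,dt\lesssim\eta+\sum_{i=0}^j2^{-4i}\int_{|t|\le2^i\pi}\operatorname{osc}(\phi;t,\eta)\,dt .$$

After rescaling, (16) bounds the last integral by a multiple of $2^{(1+\alpha)i}v^{-2}$. The sum is $O(v^{-2})$ because $\alpha<3$. $\square$

## 6 Limits on the Choice of the Ordering

It is natural to ask whether a better ordering would make (16) unnecessary. The following theorem shows that it would not.

**Theorem 5** *Let $f_0$ be even, with absolutely convergent Fourier series, and let $f_0\ge\gamma(1-\cos\theta)$ and $0<\epsilon<\gamma$. Suppose that an ordering of $\{1,\dots,n\}$ is prescribed for each $n$ in an infinite set. Then there is a continuous even real function $g$ with $\|g\|_\infty\le\epsilon$ such that, for*
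$$f=f_0+(1-\cos\theta)\,g,$$
*the two-grid method with these orderings has $\limsup_n\|G_n\|_A=1$. The same is true of the V-cycle, whatever orderings are used on the coarse levels.*

With $f_0=|\theta|^\alpha$, $0<\alpha\le2$, the function $f$ satisfies (1). In every case $f\ge(\gamma-\epsilon)(1-\cos\theta)$, so the Richardson two-grid method of [1] converges uniformly for the same $f$.

We first find a regular pattern inside an arbitrary ordering. A *$k$-parameter word* is a word in the letters $0,1,*_1,\dots,*_k$ in which every $*_i$ occurs, the first occurrences being in increasing order. Such a word of length $N$ defines, by substitution, a map $\{0,1\}^k\to\{0,1\}^N$.

The Graham–Rothschild theorem [14] states the following. Given $k\le d$ and a number of colours, there is $N$ such that, for every colouring of the $k$-parameter words of length $N$, there is a $d$-parameter word $w$ of length $N$ for which all words obtained by substituting a $k$-parameter word of length $d$ into $w$ have the same colour.

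The next lemma is a version, for several interleaved cubes, of the known fact that every ordering of a large cube is lexicographic on a subcube [15, 16].

**Lemma 4** *Let $S$ be a finite set and $d\ge3$. There is $N$ such that, for every ordering of $S\times\{0,1\}^N$, some $d$-parameter word induces an ordering of $S\times\{0,1\}^d$ with the following property. For $x\ne y$, the relative order of $(s,x)$ and $(s',y)$ depends only on $s$, $s'$ and the value of $x$ at the first coordinate where $x$ and $y$ differ.*

**Proof:** Colour each $k$-parameter word by the ordering that it induces on $S\times\{0,1\}^k$. Applying the Graham–Rothschild theorem twice, we obtain a $d$-parameter word that is homogeneous for both $k=1$ and $k=2$.

Suppose that $x$ has $0$ and $y$ has $1$ at the first coordinate where they differ. Call the pair *pure* if $x\le y$ in every coordinate, and *mixed* otherwise. A pure pair is the image of $(0,1)$ under a 1-parameter word. A mixed pair is the image of $(01,10)$ under a 2-parameter word. So, for given $s$ and $s'$, all pure pairs are ordered alike, and so are all mixed pairs. We must show that the two kinds agree. We use three coordinates and pad with zeros.

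Let $s=s'$. The pair $(010,110)$ is pure, while $(101,110)$ and $(010,101)$ are mixed. If the two kinds disagreed, we would have the cycle $010\prec110\prec101\prec010$ or its reverse. Hence each copy of the cube is ordered lexicographically or in the reverse way.

Let $s\ne s'$. The pairs $(000,110)$ and $(010,110)$ are pure, so $(s,000)$ and $(s,010)$ lie on the same side of $(s',110)$. The point $(s,001)$ lies between them, and therefore on that side too. Since $(001,110)$ is mixed, the two kinds agree. $\square$

On such a cube, a Riesz product with imaginary coefficients has a large triangular part.

**Lemma 5** *Let $\Lambda\ge1$, and let $q\ge10$ be even. For all sufficiently large $n$ and every ordering of $\{1,\dots,n\}$, there exist*

* *a real even trigonometric polynomial $g$ with $\|g\|_\infty\le2$, whose frequencies are nonzero multiples of $q$, and*
* *vectors $w,z\in\mathbb C^n$ with $\|w\|=1$, $P_0^*z=0$ and $\|z\|\ge\Lambda/16$,*

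*such that the strictly lower part $L$ of $\mathcal T_n[(1-\cos\theta)g]$ satisfies $\|Lw-z\|\le1$.*

**Proof:** Let $d$ be large, depending only on $\Lambda$, and put $\lambda=\Lambda/d$. Take $N$ from Lemma 4 with $S=\{2,\dots,8\}$, and let $n\ge q4^N$. Embed $S\times\{0,1\}^N$ in $\{1,\dots,n\}$ by $(s,x)\mapsto s+q\sum_ix_i4^{i-1}$. The subcube given by Lemma 4 consists of the indices

$$s+t_0+\sum_{v=1}^dx_vN_v,\qquad s\in S,\quad x\in\{0,1\}^d, \tag{17}$$

where $t_0$ and the $N_v$ are multiples of $q$. The numbers (17) remain distinct when $x$ ranges over $\{-1,0,1,2\}^d$, by uniqueness of base 4 expansions with these digits. We denote them by $(s,x)$. Put

$$g(\theta)=\mathrm{Im}\prod_{v=1}^d(1+2i\lambda\cos N_v\theta).$$

This polynomial is real and even, and its frequencies are as required. For large $d$, we have $|g|\le e^{2\Lambda^2/d}\le2$.

Let $\chi_0=1$, $\chi_{\pm1}=-\frac12$ and $\chi_k=0$ otherwise. Consider a column $(s',y)$ of $\mathcal T_n[(1-\cos\theta)g]$ with $3\le s'\le7$ and $y\in\{0,1\}^d$. Its nonzero entries lie in rows $(s,x)$ with $s\in S$ and $x-y\in\{0,\pm1\}^d$. They equal

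$$\chi_{s-s'}\,\mathrm{Im}\big((i\lambda)^{|x-y|}\big), \tag{18}$$

where $|x-y|$ counts the coordinates in which $x$ and $y$ differ. We take

$$\xi=2^{-1/2}(1,i)^T,\qquad\zeta=\xi^{\otimes d},\qquad w=u\otimes\zeta,$$

where the unit vector $u$, indexed by $3\le s'\le7$, will be chosen at the end.

*Rows outside the cube.* By (18), in any ordering, the entries of $Lw$ are bounded in modulus by those of $u'\otimes\beta^{\otimes d}$. Here $u'_s=\sum_{s'}|\chi_{s-s'}u_{s'}|$, so $\|u'\|\le2$, and

$$\beta=2^{-1/2}(\lambda,\,1+\lambda,\,1+\lambda,\,\lambda)^T$$

is indexed by $-1,0,1,2$. Thus the rows with $x\notin\{0,1\}^d$ contribute at most

$$4\left[\big((1+\lambda)^2+\lambda^2\big)^d-(1+\lambda)^{2d}\right]\le4e^{2\Lambda}\big(e^{\Lambda^2/d}-1\big) \tag{19}$$

to $\|Lw\|^2$.

*Rows inside the cube.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The entry (18) vanishes for $x=y$. We group the other entries by the first coordinate $v$ in which $x$ and $y$ differ. By Lemma 4, the block $(s,s')$ of $L$ equals $\chi_{s-s'}\big(B(\lambda)-B(-\lambda)\big)/(2i)$, where

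$$B(\lambda)=i\lambda\sum_{v=1}^dI^{\otimes(v-1)}\otimes E\otimes(I+i\lambda X)^{\otimes(d-v)} .$$

The 2-by-2 matrix $E$ depends only on $s$ and $s'$. Its diagonal is zero, and each off-diagonal entry is $0$ or $1$. If $s=s'$, exactly one of them is $1$. Therefore

$$E\xi=\tfrac i2\sigma_{ss'}\,\xi+\xi',\qquad\xi'\perp\xi,\quad\|\xi'\|\le1,\quad\sigma_{ss'}\in\{0,\pm1\},\quad\sigma_{ss}=\pm1 .$$

Since $X\xi\perp\xi$, we have $\|((I\pm i\lambda X)\xi)^{\otimes k}-\xi^{\otimes k}\|^2=(1+\lambda^2)^k-1$. Moreover, the $d$ vectors obtained from $\zeta$ by replacing one factor with $\xi'$ are mutually orthogonal. It follows that

$$\left\|B(\pm\lambda)\zeta\pm\tfrac\Lambda2\sigma_{ss'}\zeta\right\|\le\Lambda\big(e^{\Lambda^2/d}-1\big)^{1/2}+\Lambda d^{-1/2}. \tag{20}$$

Let $\mu$ be the 7-by-5 matrix $(\chi_{s-s'}\sigma_{ss'})$, and put $z=\frac{i\Lambda}2(\mu u)\otimes\zeta$. The bounds (19) and (20) tend to zero as $d\to\infty$, independently of the ordering and of $u$. So $\|Lw-z\|\le1$ for large $d$.

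*Choice of $u$.* Rows $3,\dots,7$ of $\mu$ form a tridiagonal matrix with diagonal entries $\pm1$. Its off-diagonal entries have modulus at most $\frac12$, so its off-diagonal part has norm at most $\cos(\pi/6)<7/8$. Hence $\|\mu u\|\ge1/8$ and $\|z\|\ge\Lambda/16$.

Finally, $t_0$ and the $N_v$ are even. So $P_0^*z=0$ as soon as $\mu u$, extended by zero, is orthogonal to the four stencils $(\frac12,1,\frac12)$ centred at $2,4,6,8$. These are four homogeneous linear conditions on five unknowns, and a unit solution $u$ exists. $\square$

**Proof of Theorem 5:** We construct $g=\sum_{k\ge1}\epsilon_kg^{(k)}$, with $\epsilon_k=2^{-k-1}\epsilon$, together with sizes $n^{(1)}<n^{(2)}<\cdots$ from the given set.

Suppose that the terms before the $k$th have been chosen. Let $\Omega_k$ be the sum of the moduli of the Fourier coefficients of $f_0+(1-\cos\theta)\sum_{i<k}\epsilon_ig^{(i)}$. Let $\tau$ be the mean of $f_0$, and set

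$$\Lambda_k=1+\frac{16k}{\epsilon_k}\left(1+\frac2\tau(\Omega_k+5\epsilon_k)\right).$$

Apply Lemma 5 with $\Lambda=\Lambda_k$, an even $q\ge10$ exceeding all earlier sizes, and a sufficiently large size $n^{(k)}$. This gives $g^{(k)}$, $L$, $w$ and $z$.

The series for $g$ converges uniformly, $\|g\|_\infty\le\epsilon$, and $f$ has mean $\tau$. Now let $n=n^{(k)}$. The terms after the $k$th contribute to $f$ only frequencies of modulus at least $n$, so they do not affect $\mathcal T_n[f]$. Thus $M_0=M'+\epsilon_kL$, where $\|M'\|\le\Omega_k$ by the bound on row and column sums. Since $\|L+L^*\|\le4$, we have

$$\|M_0w-\epsilon_kz\|\le\Omega_k+\epsilon_k,\qquad\|M_0^*w+\epsilon_kz\|\le\Omega_k+5\epsilon_k .$$

By (3) and the choice of $\Lambda_k$, both $M_0^{-1}z$ and $(M_0^*)^{-1}z$ have norm at most $\|z\|/k$. Lemma 2 gives $1-\|G_n\|_A^2\le Ck^{-2}$ for $n=n^{(k)}$. $\square$

The order of the quantifiers in Theorem 5 matters. Oswald and Zhou [8] proved that every Hermitian matrix $B$ has an ordering in which its strictly lower part has norm at most $C\|B\|$, with $C$ an absolute constant. Together with Theorem 1, this shows that each $f$ satisfying (1) has orderings that make the V-cycle uniformly convergent. By Theorem 5, for $\alpha\le2$ these orderings cannot be chosen independently of $f$.

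## 7 Concluding Remarks

For generating functions satisfying (1), the obstacle to Gauss–Seidel smoothing lies in the convergence rate rather than in the cost of a sweep. In the natural ordering, condition (2) decides exactly when the V-cycle converges uniformly. Under (16), which admits jumps, the digit ordering gives a uniformly convergent V-cycle that costs $O(n\log n)$ operations and has no relaxation parameter. For $\alpha\le2$, continuity of $f$ is not enough in any ordering fixed in advance.

Our results concern one-level Toeplitz matrices, linear interpolation and exact arithmetic, and we report no numerical experiments. The sizes supplied by the Ramsey argument are extremely large. We do not know how slowly the worst-case convergence factor can approach 1 for the best fixed ordering.
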